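\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm,times}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\tr}{\mathop{\rm tr}}
\newcommand{\sign}{\mathop{\rm sign}}
\newcommand{\rb}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\good}{\mathcal{G}}
\newcommand{\op}{{\rm op}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\eq}[1]{Eq.~(\ref{eq:#1})}
\newtheorem{proposition}{Proposition}

\title{The Cost of the Semidefinite Relaxation\\ in Convex Sparse Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bach, Mairal and Ponce made dictionary learning convex through a decomposition norm, and tractable through a semidefinite lower bound on that norm. We determine what the second step costs in denoising. Consider polynomially many noisy signals of dimension $P$, each combining $S$ elements of an incoherent dictionary. The best relative squared error of the semidefinite estimator, over all regularization parameters, is $\min\{1,S/\sqrt P\}$ up to logarithms, and up to constants when $S\leqslant P^{1/2-\eta}$. The relaxation thus loses a factor of nearly $\sqrt P$ to non-convex least squares, already for $S=1$. The unrelaxed convex norm, in contrast, is consistent whenever $S=o(P/\log P)$. For $S\gg\sqrt P$, and above an explicit weight on the trace term, we identify the estimator itself: it is asymptotically a shrinkage of singular values. In the part of this range where the sparsity term dominates, it is the proximal operator of the Schatten $4/3$-norm.
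\end{abstract}

\section{Introduction}

Dictionary learning approximates a data matrix $Y\in\rb^{N\times P}$ by a product $UV^\top$ with $U$ sparse, and denoising is one of its main uses~\cite{elad}. Bach, Mairal and Ponce~\cite{bmp} turned this problem into a tractable convex one in two steps. They first removed the bound on the dictionary size, which yields a \emph{decomposition norm}. Having no efficient way to compute this norm, they then replaced it by a \emph{semidefinite lower bound}. In their experiments, the resulting estimator was often far behind the non-convex one on very sparse signals, and it gained almost nothing over spectral denoising on less sparse ones. They left these observations without a theoretical explanation.

Later work has studied the optimization of such norms~\cite{bach13,haeffele}. On the statistical side, the closest results that we know concern other objects: sums of norms applied directly to the estimated matrix~\cite{oymak,richard}, intractable atomic norms~\cite{richard}, and semidefinite programs for a single sparse component~\cite{amini,knv}. In this paper, we ask how well the semidefinite estimator of~\cite{bmp} can denoise, and which of the two steps is responsible for its limits.

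We answer in the model used for the experiments of~\cite{bmp}, with $S$ dictionary elements per signal, a fixed signal-to-noise ratio, and growing dimensions. The relative squared errors are as follows.
\begin{center}
\begin{tabular}{|l|l|}
\hline
Non-convex least squares & at most $C\,S\log P/P$\\
Decomposition norm & at most $C\sqrt{S\log P/P}$\\
Semidefinite lower bound, best tuning & $\min\{1,S/\sqrt P\}$, from above and from below\\
\hline
\end{tabular}
\end{center}
The first two lines follow from standard arguments. The third is our first main result. It holds up to constants for $S\leqslant P^{1/2-\eta}$, and up to logarithms for all $S$. In particular, the breakdown at $S\approx\sqrt P$ is caused by the semidefinite step, since the convex norm does not suffer from it.

Our second main result describes the estimator beyond that point. If $S\gg\sqrt P$ and the trace term has at least a small weight, the entrywise $\ell^1$-norm in the program may be replaced by $N\sqrt{2/\pi}$ times the Frobenius norm, with a negligible change in the solution. The penalty designed to induce sparsity then acts on singular values only.

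Section~\ref{sec:setup} defines the estimator and the model. Section~\ref{sec:rate} proves the rates above. Section~\ref{sec:spectral} proves the reduction to spectral shrinkage and discusses related work.

\paragraph{Notations} We write $|x|$ for the Euclidean norm of a vector and $\delta_m$ for the canonical basis vectors. For a matrix, $\|A\|$ is the operator norm, $\|A\|_F$ is the Frobenius norm, $\|A\|_1$ and $\|A\|_\infty$ are entrywise norms, and $\langle A,B\rangle=\tr A^\top B$. For a function $r(\xi,\xi')$ of two independent random variables, $\|r\|_\op$ is the norm of the integral operator with kernel $r$ between the associated $L^2$ spaces. We set $L=\log P$ and $\mu=\sqrt{2/\pi}$. An event holds with high probability (w.h.p.) if its probability tends to one as $P\to\infty$.

\section{The relaxed norm and the denoising problem}
\label{sec:setup}

For $k\geqslant0$, let $\|u\|_C^2=\|u\|_1^2+k|u|^2$ on $\rb^N$, and let
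$$F(A)=\|A\|_1+k\tr A,$$
so that $F(uu^\top)=\|u\|_C^2$. The decomposition norm $\|X\|_D$ is the infimum of $\sum_m\|u_m\|_C|v_m|$ over all decompositions $X=\sum_mu_mv_m^\top$. Its semidefinite lower bound \cite[Eq.~(9)]{bmp} is the norm
$$\Omega(X)=\inf_{A\succ0}\ \tfrac12F(A)+\tfrac12\tr X^\top A^{-1}X .$$
In the notation of \cite{bmp}, $k=\nu/(1-\nu)$, and the trace norm is the limit of $\Omega/\sqrt k$ as $k\to\infty$. We study the minimizer $\hat X=\hat X_{\lambda,k}$ in
\begin{equation}
\label{eq:prob}
\min_X\ \tfrac12\|Y-X\|_F^2+\lambda\Omega(X)\ =\ \inf_{A\succcurlyeq0}\ \tfrac12\tr Y^\top(I+A)^{-1}Y+\tfrac{\lambda^2}2F(A).
\end{equation}
Up to a change of parameters, this is the method called \textsc{Conv} in \cite{bmp}. With $\Omega^*$ the dual norm, it is characterized by
\begin{equation}
\label{eq:kkt}
\Omega^*(Y-\hat X)\leqslant\lambda,\qquad\langle Y-\hat X,\hat X\rangle=\lambda\Omega(\hat X).
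\end{equation}
We use the following elementary properties (see \cite{bach13} for such representations).

\begin{proposition}
\label{prop:basic}
We have
$$\Omega(X)^2=\inf_{A\succ0}F(A)\tr X^\top A^{-1}X,\qquad\Omega^*(Z)^2=\sup_{A\succ0}\frac{\langle A,ZZ^\top\rangle}{F(A)}.$$
Moreover, (a) $\Omega(BD^\top)^2\leqslant F(BB^\top)\|D\|_F^2$, and (b) if $ZZ^\top\preccurlyeq H+\rho I$ with $\rho\geqslant0$, then $\Omega^*(Z)^2$ is at most $\|H\|_\infty+\rho/(1+k)$ and, for $k>0$, at most $\max\{\|H\|_\infty,\rho/k\}$.
\end{proposition}

\begin{proof}
The first formula comes from optimizing the scale of $A$. The second follows because the supremum over $X$ of $\langle Z,X\rangle^2/\tr X^\top A^{-1}X$ is $\langle A,ZZ^\top\rangle$. For (a), take $A=BB^\top+\varepsilon I$ and let $\varepsilon\to0$. For (b), use $\langle A,ZZ^\top\rangle\leqslant\|H\|_\infty\|A\|_1+\rho\tr A$ and $\tr A\leqslant\|A\|_1$.
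\end{proof}

\paragraph{Dimensions and dictionary} We fix $K\geqslant3$ and $\sigma>0$. The constants $c,C>0$ may depend on both. We assume throughout that
$$P^3\leqslant N\leqslant P^K,\qquad P/K\leqslant M\leqslant KP,\qquad1\leqslant S\leqslant\min\{M,P\},$$
and we set $\theta=S/M$. The dictionary $V=[v_1,\dots,v_M]\in\rb^{P\times M}$ is deterministic with unit columns, and $\|V\|\leqslant K$. The matrix $\Gamma=V^\top V-I$ satisfies $\|\Gamma\|_\infty\leqslant K\sqrt{L/P}$. This covers orthonormal dictionaries and, w.h.p., the uniformly random ones of \cite{bmp}, including overcomplete ones.

\paragraph{Data} We observe $Y=Y_0+W$, where $Y_0=UV^\top$ and the rows are i.i.d. A row of $U$ is $u=\sum_{l=1}^Sg_l\delta_{m_l}$, with indices $\mm=(m_1,\dots,m_S)$ uniform in $\{1,\dots,M\}$ and standard normal $g_l$. A row of $W$ is $w\sim\mathcal N(0,\tau^2I)$, with $\tau^2=\sigma^2S/P$. All these variables are independent. This is the model of \cite[Section 5]{bmp}, with indices drawn with replacement and the noise scaled by the expected signal energy. The error of an estimate $X$ is
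$$\err(X)=\|X-Y_0\|_F^2/(NS).$$

Let $\bar U$ have rows $\bar u=\sum_l\sign(g_l)\delta_{m_l}$. The norm of a row of $B=[U\ \bar U\ W]$ has fourth moment at most $CS^2$, so $\E\|B^\top B-\E B^\top B\|_F^2\leqslant CNS^2$. Since $N\geqslant P^3$, w.h.p.
\begin{equation}
\label{eq:gram}
\|B^\top B-\E B^\top B\|_F\leqslant P^{-1/4}NS/P .
\end{equation}
On this event, $\|U\|^2\leqslant(1+CP^{-1/4})N\theta$ and $\|\bar U\|^2+\|W\|^2\leqslant CNS/P$. Also, all inner products among $Y_0$, $\bar UV^\top$ and $W$ are within $CP^{-3/4}NS$ of their means. The three squared norms have means $NS$, $NS$ and $\sigma^2NS$, the mean of $\langle Y_0,\bar UV^\top\rangle$ is $\mu NS$, and the other two means vanish.

Our dual certificates are kernel matrices. The following standard consequence of Rudelson's inequality reduces their analysis to that of integral operators.

\begin{proposition}
\label{prop:sample}
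Let $\xi_1,\dots,\xi_N$ be i.i.d., let $p=2\lceil\log N\rceil$, and let $R_{ij}=r(\xi_i,\xi_j)1_{i\neq j}$. With high probability, $\|R\|\leqslant C\big(N\|r\|_\op+\sqrt{NL}\,\|r\|_{L^p}\big)$.
\end{proposition}

\begin{proof}
We use the moment form of Rudelson's inequality \cite{rudelson,cgt}: for at most $N$ i.i.d.\ vectors $x_i$ in a Hilbert space,
$$\Big\|\,\big\|{\textstyle\sum_i}x_i\otimes x_i\big\|^{1/2}\Big\|_{L^p}\leqslant\sqrt N\,\|\E x_1\otimes x_1\|^{1/2}+C\sqrt p\,\big\||x_1|\big\|_{L^p}.$$
The ambient dimension does not appear because, after symmetrization, one works in the span of the sample. Now $R$ is four times the average of its blocks $\mathcal I\times\mathcal I^c$ over all subsets $\mathcal I$, so it suffices to bound one block. Given $(\xi_j)_{j\notin\mathcal I}$, its rows are i.i.d. Their second moment matrix is the Gram matrix of the functions $r_j=r(\cdot,\xi_j)$, whose norm is $\|\sum_jr_j\otimes r_j\|$. We apply the inequality first to the rows and then to the $r_j$, for which $\|\E r_j\otimes r_j\|=\|r\|_\op^2$. The norm of the block is therefore at most $N\|r\|_\op+C\sqrt{Np}\,\|r\|_{L^p}$ in $L^p$. Markov's inequality concludes.
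\end{proof}

\section{Denoising rate of the relaxation}
\label{sec:rate}

A shared dictionary element contributes a term of order one to the inner product of two rows of $Y$, while the noise contributes a term of order $S/\sqrt P$. We show that this ratio is also the squared error of the relaxation. Primes denote a second, independent row.

\subsection{Lower bound for all regularization parameters}

The next bound is uniform in $(\lambda,k)$. It therefore applies when the parameters are selected with knowledge of $Y_0$, as in \cite{bmp}.

\begin{proposition}[Lower bound]
\label{prop:lower}
With high probability,
$$\inf_{\lambda\geqslant0,\,k\geqslant0}\err(\hat X_{\lambda,k})\geqslant\frac c{L^2}\min\Big\{1,\frac S{\sqrt P}\Big\}.$$
If $S\leqslant P^{1/2-\eta}$ for a fixed $\eta>0$, the right-hand side may be replaced by $c_\eta S/\sqrt P$.
\end{proposition}

\begin{proof}
Let $Z=\bar UV^\top$ and $\varepsilon=\err(\hat X)^{1/2}$. By \eq{kkt},
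$$|\langle Y-\hat X,W\rangle|\,|\langle\hat X,Z\rangle|\leqslant\lambda\Omega(W)\,\Omega(\hat X)\Omega^*(Z)=\Omega(W)\Omega^*(Z)\,\langle Y-\hat X,\hat X\rangle.$$
We may assume that $\varepsilon$ is below a small constant. Write $\hat X=Y_0+\Delta$ and $Y-\hat X=W-\Delta$. By \eq{gram}, the left-hand side is at least $c(NS)^2$, and $\langle Y-\hat X,\hat X\rangle\leqslant C(\varepsilon+P^{-3/4})NS$. Hence
\begin{equation}
\label{eq:product}
\varepsilon+P^{-3/4}\geqslant\frac{cNS}{\Omega(W)\Omega^*(Z)}.
\end{equation}

We claim that w.h.p.\ the rows of $Z$ satisfy
\begin{equation}
\label{eq:coh}
|z_i|^2\leqslant bS,\qquad|z_i^\top z_j|\leqslant b(1+S/\sqrt P)\quad(i\neq j),
\end{equation}
with $b=CL^2$ in general and $b=C_\eta$ if $S\leqslant P^{1/2-\eta}$. We have $|z|\leqslant K|\bar u|$ and $z^\top z'=\bar u^\top\bar u'+\bar u^\top\Gamma\bar u'$. Each of the following estimates fails with probability at most $N^{-3}$, which allows a union bound over pairs of rows. Given the indices, Hoeffding's inequality applied twice gives
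\begin{equation}
\label{eq:gamma}
|\bar u^\top\Gamma\bar u'|\leqslant C\sqrt{SL}\,\|\Gamma\bar u'\|_\infty\leqslant CSL\|\Gamma\|_\infty\leqslant CL^{3/2}S/\sqrt P.
\end{equation}
By Chernoff's bound, no index occurs more than $CL$ times in a row, and at most $C(L+S^2/P)$ of the $m_l$ belong to $\mm'$. Thus $|\bar u|^2\leqslant CLS$ and, by Hoeffding's inequality, $|\bar u^\top\bar u'|\leqslant CL^{3/2}(L+S^2/P)^{1/2}$. This proves the general case. Next, the probability that at least $j$ of the $2S$ indices repeat an earlier one is at most $(4S^2/M)^j$. If $S\leqslant P^{1/2-\eta}$, this is below $N^{-3}$ for a constant $j$. Then $|\bar u|^2\leqslant jS$ and $|\bar u^\top\bar u'|\leqslant4j^2$, while the bound in \eq{gamma} tends to zero. This proves \eq{coh}.

Proposition~\ref{prop:basic}(a), with $B=I$ and with $B=W$, and the inequality $\|WW^\top\|_1\leqslant N\sqrt P\|W\|^2$, give
$$\Omega(W)^2\leqslant CN^2S\min\{1+k,\ \sqrt P+kP/N\}.$$
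Proposition~\ref{prop:basic}(b), with $H$ the off-diagonal part of $ZZ^\top$ and with $H=0$, gives
$$\Omega^*(Z)^2\leqslant\min\Big\{b+\frac{bS}{\sqrt P}+\frac{bS}{1+k},\ \frac{CNS}{Pk}\Big\}.$$
The product of these bounds is at most $CbN^2S(\sqrt P+S)$ if $k\leqslant N/\sqrt P$, and at most $CN^2S^2$ otherwise. The right-hand side of \eq{product} is thus at least $c\,[S/(b(\sqrt P+S))]^{1/2}$. This is much larger than $P^{-3/4}$, and the result follows.
\end{proof}

\subsection{Matching upper bound}

The rate is attained when $k$ is about the number of nonzero entries in a column of $U$.

\begin{proposition}[Upper bound]
\label{prop:upper}
Assume $S\leqslant\sqrt P/L^4$. Let $\varepsilon=(S/\sqrt P)^{1/2}$, $k=N\theta$ and $\lambda=2\sigma\varepsilon$. With high probability, $\err(\hat X_{\lambda,k})\leqslant CS/\sqrt P$.
\end{proposition}

\begin{proof}
Note that $P^{-1/4}\leqslant\varepsilon\leqslant L^{-2}$ and $S\theta\leqslant C\varepsilon^4$. Let $Q=(U+\mu\bar U)/\sqrt{1+\mu^2}$ and $Z=QV^\top$, with rows $q$ and $z$. Let $\omega=w/|w|$, and let $T$ be the matrix with rows $z+\frac12P^{1/4}\omega$. We show that $T$ is an approximate subgradient of $\Omega$ at $Y_0$, in the sense that w.h.p.
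\begin{equation}
\label{eq:subgrad}
\Omega(Y_0)\leqslant\big(\sqrt{1+\mu^2}+C\varepsilon\big)NS,\quad\ \langle T,Y_0\rangle\geqslant\big(\sqrt{1+\mu^2}-C\varepsilon\big)NS,\quad\ \Omega^*(T)\leqslant1+C\varepsilon.
\end{equation}

\emph{The first two inequalities.} The $\ell^1$-norm of a column of $U$ has mean at most $\mu k$ and variance at most $k$. Since $M/(k\varepsilon^2)\to0$, all these norms are at most $(\mu+\varepsilon)k$ w.h.p. The squared $\ell^2$-norms are at most $\|U\|^2\leqslant(1+C\varepsilon)k$. Now use $\Omega(Y_0)\leqslant\sum_m\|U(:,m)\|_C$ and $Mk=NS$. For the second inequality, $\langle Z,Y_0\rangle$ is given by \eq{gram}, and $\langle T-Z,Y_0\rangle$ is centered with variance at most $NS$.

\emph{Splitting $TT^\top$.} By the Cauchy--Schwarz inequality, $QQ^\top\preccurlyeq UU^\top+\bar U\bar U^\top$. Hence
$$TT^\top\preccurlyeq(1+C\varepsilon)kI+B,\qquad B=\bar U\bar U^\top+TT^\top-QQ^\top.$$
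An off-diagonal entry of $B$ equals
$$\bar u^\top\bar u'+q^\top\Gamma q'+\chi+\tfrac14\sqrt P\,\omega^\top\omega',\qquad\chi=\tfrac12P^{1/4}(z^\top\omega'+\omega^\top z').$$
The kernel $s=\sign(\omega^\top\omega')$ is diagonal in the basis of spherical harmonics. It vanishes on even degrees and has Hilbert--Schmidt norm one. Degree one has multiplicity $P$, and each degree at least three has multiplicity at least $cP^3$. The degree-one part of $s$ is $P\,\E|\omega_1|\,\omega^\top\omega'$, and $\E|\omega_1|\geqslant\mu/\sqrt P$. There is therefore $c_0\in(0,1/3)$ such that
\begin{equation}
\label{eq:sign}
\|s\|_\op\leqslant P^{-1/2},\qquad\big\|\tfrac14\sqrt P\,\omega^\top\omega'-c_0s\big\|_\op\leqslant CP^{-3/2}.
\end{equation}
Let $\kappa$ be the number of pairs $(l,l')$ with $m_l=m'_{l'}$. We write the entry of $B$ as $h+r_1+r_2+r_3+r_4$, where
\begin{align*}
h&=\frac{\bar u^\top\bar u'}{\max\{\kappa,1\}}+q^\top\Gamma q'+1_{\kappa=0}\,(\chi+c_0s),&r_1&=\bar u^\top\bar u'\Big(1-\frac1{\max\{\kappa,1\}}\Big),\\
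r_2&=1_{\kappa>0}\,\chi,\qquad r_3=1_{\kappa>0}\,c_0s,&r_4&=\tfrac14\sqrt P\,\omega^\top\omega'-c_0s.
\end{align*}

Call a row \emph{regular} if no index occurs more than $J$ times in it. A row is irregular with probability at most $M\theta^J$, so for a suitable constant $J$ all rows are regular w.h.p. We may thus set the kernels $r_i$ to zero unless both rows are regular. With high probability we also have $|z|^2\leqslant CSL$ for all rows. For all pairs of distinct rows, we then have $|\chi|\leqslant C\varepsilon L=o(1)$ by concentration on the sphere, and $|q^\top\Gamma q'|\leqslant CL^{3/2}\varepsilon^2\leqslant\varepsilon$ by the sub-Gaussian version of \eq{gamma}. Since $|\bar u^\top\bar u'|\leqslant\kappa$, it follows that $|h|\leqslant1+\varepsilon$ on these pairs. The diagonal entries of $B$ are at most $C(SL+\sqrt P)\leqslant\varepsilon k$.

\emph{The remainders satisfy $\|r_i\|_\op\leqslant C\varepsilon\theta$.} For $r_4$, this follows from \eq{sign} and $\varepsilon\theta\geqslant cP^{-5/4}$. The kernel $r_3$ is a tensor product, and Schur's test gives $\|1_{\kappa>0}\|_\op\leqslant S\theta$. Hence $\|r_3\|_\op\leqslant S\theta/\sqrt P=\varepsilon^2\theta$.

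For $r_1$, let $f,f'$ have unit norm in $L^2$, and set $f_l(\mm)=\E[\sign(g_l)f\,|\,\mm]$. Bessel's inequality gives $\sum_l\E f_l^2\leqslant1$, and similarly for $f'$. We have
$$|\E[f\,r_1f']|\leqslant\sum_{l,l'}\E\big[|f_l(\mm)|\,|f'_{l'}(\mm')|\,1_{m_l=m'_{l'}}1_{\kappa\geqslant2}\big].$$
If $m_l=m'_{l'}$ and $\kappa\geqslant2$, then either $m_l$ is repeated in $\mm$, or $m'_j\in\mm$ for some $j\neq l'$. These two cases define two kernels on pairs $(l,\mm)$, with counting measure in $l$. Each has integral at most $\theta$ in either argument. In addition, the first has integral at most $\theta^2$ over $(l,\mm)$, and the second has integral at most $S\theta^2$ over $(l',\mm')$. Schur's test gives $\|r_1\|_\op\leqslant2\theta\sqrt{S\theta}\leqslant C\varepsilon^2\theta$.

For $r_2$, it suffices by symmetry to consider the kernel $1_{\kappa>0}\,z^\top\omega'$. It maps a unit function $f'$ to $z^\top\psi(\mm)$, where
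$$\psi(\mm)=\E_{\mm'}[1_{\kappa>0}\,\phi(\mm')],\qquad\phi(\mm')=\E[\omega'f'\,|\,\mm'],\qquad\E|\phi|^2\leqslant1/P.$$
We have $|\E\psi|\leqslant S\theta/\sqrt P$. Deleting $m_l$ from $\mm$ changes $1_{\kappa>0}$ by at most $1_{m_l\in\mm'}$, a kernel of operator norm at most $\theta$. The Efron--Stein inequality thus gives $\E|\psi-\E\psi|^2\leqslant S\theta^2/P$. Finally, $\E zz^\top\preccurlyeq C\theta I$, and $\E[zz^\top|\,\mm]\preccurlyeq CI$ on regular rows. Using the first bound for $\E\psi$ and the second for $\psi-\E\psi$, we obtain
$$\|r_2\|_\op^2\leqslant C\sqrt P\,(S^2\theta^3+S\theta^2)/P\leqslant C\varepsilon^2\theta^2.$$

With $p$ as in Proposition~\ref{prop:sample}, each $r_i$ has $L^p$-norm at most $CSL$. Since $N\geqslant P^3$, we have $\sqrt{NL}\,SL\leqslant\varepsilon k$. The matrix of remainders therefore has norm at most $C\varepsilon k$ w.h.p. We have shown that $TT^\top\preccurlyeq H+(1+C\varepsilon)kI$ with $\|H\|_\infty\leqslant1+\varepsilon$, and Proposition~\ref{prop:basic}(b) completes the proof of \eq{subgrad}.

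\emph{Conclusion.} We follow the usual subgradient argument for proximal denoising \cite{oh}. Let $T_1=T/(1+C\varepsilon)$, so that $\Omega^*(T_1)\leqslant1$, and let $\Delta=\hat X-Y_0$. By \eq{kkt}, $\langle W-\Delta,\Delta\rangle\geqslant\lambda\langle T_1,\hat X\rangle-\lambda\Omega(Y_0)$. Rearranging and using $2ab\leqslant a^2+b^2$ gives
$$\|\Delta\|_F^2\leqslant\|W-\lambda T_1\|_F^2+2\lambda\big(\Omega(Y_0)-\langle T_1,Y_0\rangle\big).$$
The last term is at most $C\varepsilon^2NS$ by \eq{subgrad}. The rows of $\lambda(T-Z)$ are $\sigma\sqrt S\,\omega$, and $\E(|w|-\sigma\sqrt S)^2\leqslant2\tau^2$. Hence each of $W-\lambda(T-Z)$, $\lambda Z$ and $\lambda(T-T_1)$ has squared norm at most $C\varepsilon^2NS$ w.h.p.
\end{proof}

For $S>\sqrt P/L^4$, a large $\lambda$ gives $\hat X=0$ and error $1+o(1)$. The best error is therefore $\min\{1,S/\sqrt P\}$ up to logarithms for all $S$, and of exact order $S/\sqrt P$ for $S\leqslant P^{1/2-\eta}$.

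\subsection{Comparison with the unrelaxed formulations}

The next two bounds are instances of known arguments: see \cite{soni} for (a) and \cite{bhaskar,richard} for (b). We prove them so that all comparisons take place in one model.

\begin{proposition}
\label{prop:compare}
(a) Let $\mathcal X$ be the set of products $U_1V_1^\top$ with inner dimension $M$, at most $S$ nonzero entries per row of $U_1$, and all entries of both factors in $P^{-3}\mathbb Z\cap[-P,P]$. Least squares over $\mathcal X$ has error at most $CSL/P$ w.h.p.

(b) If $\Omega$ is replaced by $\|\cdot\|_D$ on the left-hand side of \eq{prob}, with $k=N\theta$ and $\lambda=C\tau\sqrt L$, the minimizer has error at most $C\sqrt{SL/P}$ w.h.p.
\end{proposition}

\begin{proof}
(a) We have $\log|\mathcal X|\leqslant C(NS+MP)L\leqslant CNSL$. Rounding $U$ and $V$ gives w.h.p.\ some $X_1\in\mathcal X$ with $\err(X_1)\leqslant CP^{-4}$. The estimate $X$ satisfies $\|X-X_1\|_F^2\leqslant2\langle Y-X_1,X-X_1\rangle$. A Gaussian union bound then gives $\|X-X_1\|_F\leqslant2\|Y_0-X_1\|_F+C\tau\sqrt{NSL}$.

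(b) Let $j=\lceil k\rceil\geqslant P$. By a union bound, w.h.p.\ every submatrix of $W$ with $j$ rows has norm at most $C\tau\sqrt{jL}$. Cut a vector $u\in\rb^N$ into blocks of $j$ entries of decreasing magnitude. The $\ell^2$-norms of the blocks sum to at most $|u|+\|u\|_1/\sqrt j$, so $|W^\top u|\leqslant\lambda\|u\|_C$. This means $\|W\|_D^*\leqslant\lambda$. The optimality conditions for the minimizer $X$ then give $\|X-Y_0\|_F^2\leqslant2\lambda\|Y_0\|_D$. Finally, $\|Y_0\|_D\leqslant\|U\|_1+\sqrt{kM}\|U\|_F\leqslant CNS$.
\end{proof}

In particular, if $S=\lfloor P^a\rfloor$ with $0<a<1$, the decomposition norm beats every tuning of its relaxation by a power of $P$.

\section{Reduction to spectral shrinkage}
\label{sec:spectral}

We now assume that $\gamma=P/S^2$ tends to zero. Note that $\gamma\geqslant1/S\geqslant1/P$. The bound on $\|\Gamma\|_\infty$ is not needed in this section. Define
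$$F_0(A)=\mu N\|A\|_F+k\tr A,\qquad k_0=\gamma^{1/5}N/\sqrt P.$$
Let $\Omega_0$ and $\tilde X_{\lambda,k}$ be the norm and the estimator obtained from $F_0$ in place of $F$. The two formulas of Proposition~\ref{prop:basic} remain valid for $\Omega_0$. This norm is unitarily invariant, so $\tilde X_{\lambda,k}$ keeps the singular vectors of $Y$ and shrinks its singular values. We will show that $\hat X_{\lambda,k}$ is close to $\tilde X_{\lambda,k}$ for all $k\geqslant k_0$.

If the entries of $A$ look like Gaussian variables of equal variance, then $F(A)\approx F_0(A)$. The difficulty is to show that no other positive semidefinite $A$ does better. This requires a dual certificate with bounded entries that is close, in operator norm, to a linear kernel.

\subsection{Linearization of bounded kernels}

Let $\Sigma_0=\theta VV^\top$ and $\Sigma=\Sigma_0+\tau^2I$. The eigenvalues of $\Sigma$ are all of order $S/P$. Let $\Phi=Y\Sigma^{-1/2}$. By \eq{gram}, $\|\Phi^\top\Phi/N-I\|=o(1)$ w.h.p. Splitting the noise into $S$ i.i.d.\ Gaussian parts, we write a row of $\Phi$ as $x=S^{-1/2}\sum_{l=1}^S\xi_l$, where the $\xi_l$ are i.i.d.\ and symmetric, with identity covariance. Given its index $m$, such a vector $\xi$ is centered Gaussian with $\E[|\xi|^2\,|\,m]\leqslant CP$. The Cauchy--Schwarz inequality and the equivalence of Gaussian moments, applied given $m$, yield
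\begin{equation}
\label{eq:m1}
\E\,|\xi|^2\xi\xi^\top\preccurlyeq CP\,I.
\end{equation}
For every symmetric matrix $B$, it follows that
\begin{equation}
\label{eq:m2}
\E(\xi^\top B\xi)^2\leqslant CP\|B\|_F^2,\qquad{\rm var}(x^\top Bx)\leqslant2\|B\|_F^2+\tfrac1S\E(\xi^\top B\xi)^2\leqslant C\tfrac PS\|B\|_F^2.
\end{equation}
In particular, for every vector $v$ and every function $f$,
\begin{equation}
\label{eq:m3}
\E(v^\top x)^4\leqslant C\tfrac PS|v|^4,\qquad\big\|\E[f(\xi)\xi\xi^\top]\big\|_F^2\leqslant CP\,\E f(\xi)^2.
\end{equation}
We call a deterministic sequence of $P\times P$ matrices $G\succcurlyeq0$ \emph{flat} if $\|G\|_F=1$ and $\sqrt P\|G\|$ is bounded. In this subsection, constants may also depend on that bound and on the fixed numbers $s$ and $\delta$.

\begin{proposition}
\label{prop:sine}
Let $G$ be flat and $t=x^\top Gx'$. The set
$$\good=\big\{x:\ \big||Gx|^2-1\big|\leqslant\gamma^{1/4},\ \ \E_\xi(x^\top G\xi)^4\leqslant S\gamma^{1/2}\big\}$$
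has probability $1-o(1)$, and $t$ converges in law to a standard normal variable. For every fixed $s\in\rb$,
$$\big\|1_\good(x)\big(\sin(st)-se^{-s^2/2}\,t\big)\big\|_\op\leqslant C\gamma^{1/4}/\sqrt P.$$
\end{proposition}

\begin{proof}
We have $\|G^2\|_F^2\leqslant C/P$. By Eqs.~(\ref{eq:m2}) and (\ref{eq:m3}), $|Gx|^2$ has mean one and variance at most $C/S$, and $\E(x^\top G\xi)^4\leqslant C\frac PS\E|G\xi|^4\leqslant CS\gamma$. So $\good$ has probability at least $1-C\gamma^{1/2}$.

Set $a=sGx/\sqrt S$ and $\varphi(a)=\E_\xi\cos(a^\top\xi)$, so that $st=\sum_la^\top\xi'_l$. On $\good$, we have $S|a|^2=s^2+O(\gamma^{1/4})$ and $S\,\E_\xi(a^\top\xi)^4\leqslant C\gamma^{1/2}$. Therefore $\varphi(a)^S$ and $\varphi(a)^{S-1}$ both equal $e^{-s^2/2}+O(\gamma^{1/4})$ on $\good$. As $\E e^{ist}=\E\varphi(a)^S$, the convergence in law follows.

\emph{One summand.} Let $\psi(v)=\sin v-v$ and $q(x,\xi')=\sqrt S\,\psi(a^\top\xi')$. We show that $\|q\|_\op\leqslant C/S$. Let $f(\xi')$ have unit norm. Its image $g(x)=\E_{\xi'}[qf]$ is odd, hence centered. Write $a^\top\xi'=v+d$, where $d=s\,\xi_1^\top G\xi'/S$ and $v$ does not depend on $\xi_1$. The Efron--Stein inequality and $|\psi''|\leqslant1$ give
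$$\E g^2\leqslant2S^2\,\E\big(\E_{\xi'}[\psi'(v)\,d\,f]\big)^2+2S^2\,\E\big(\E_{\xi'}[d^2|f|]\big)^2.$$
Averaging over $\xi_1$, the first term equals $2s^2\,\E|G\,\E_{\xi'}[\xi'\psi'(v)f]|^2$. By \eq{m1} and the Cauchy--Schwarz inequality with weight $1+|\xi'|^2/P$, it is at most
$$\frac CP\,\E\frac{\psi'(v)^2f^2}{1+|\xi'|^2/P}\leqslant\frac C{PS},$$
because $\psi'(v)^2\leqslant v^2$ and $\E[v^2|\,\xi']\leqslant C|\xi'|^2/(PS)$. The second term equals $2s^4S^{-2}\,\E(\xi_1^\top GQG\xi_1)^2$ with $Q=\E[|f|\xi'\xi'^\top]$. It is at most $C/S^2$ by Eqs.~(\ref{eq:m2}) and (\ref{eq:m3}). Thus $\|q\|_\op\leqslant C/S=C\sqrt{\gamma/P}$.

\emph{Interactions between summands.} Let
$$\rho=\sin(st)-\varphi(a)^{S-1}\sum_l\sin(a^\top\xi'_l),$$
viewed as a kernel in $x$ and $(\xi'_1,\dots,\xi'_S)$. Take $x,\tilde x\in\good$, with associated vectors $a,b$, and let
$$\alpha=\E_\xi[\cos(a^\top\xi)\cos(b^\top\xi)],\qquad\beta=\E_\xi[\sin(a^\top\xi)\sin(b^\top\xi)].$$
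By independence and symmetry of the $\xi'_l$, the inner product of $\rho(x,\cdot)$ and $\rho(\tilde x,\cdot)$ is
$$\mathcal K(x,\tilde x)=\tfrac12\big[(\alpha+\beta)^S-(\alpha-\beta)^S\big]-S\beta\big(\varphi(a)\varphi(b)\big)^{S-1}.$$
Since $|\alpha\pm\beta|\leqslant1$, the first term is within $|S\beta|^3$ of $S\beta\alpha^{S-1}$. Moreover, $\alpha-\varphi(a)\varphi(b)$ is the covariance of $1-\cos(a^\top\xi)$ and $1-\cos(b^\top\xi)$. Consequently,
$$|\mathcal K|\leqslant|S\beta|^3+|S\beta|\,\mathcal D,\qquad\mathcal D=S\,\E_\xi[(a^\top\xi)^2(b^\top\xi)^2]+S|a|^2|b|^2.$$

Fix $x\in\good$, and write $\int$ for integration over $\tilde x\in\good$. We have $S\beta=\ell+e$, where
$$\ell=s^2x^\top G^2\tilde x,\qquad e=s\,\tilde x^\top G\,\E_\xi[\xi\,q(x,\xi)]+\E_\xi\big[q(\tilde x,\xi)\sqrt S\sin(a^\top\xi)\big].$$
Both $S\beta$ and $\ell$ are bounded by $S|a||b|\leqslant C$, so $e$ is bounded. Since $\E_\xi q(x,\xi)^2\leqslant S\,\E_\xi(a^\top\xi)^4\leqslant C\gamma^{1/2}$, the bound on $\|q\|_\op$ gives $\int e^2\leqslant C\gamma^{1/2}/P$. Also, $\int\ell^2\leqslant C/P$ and, by \eq{m3}, $\int\ell^4\leqslant C/(SP)$. It follows that
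$$\int|S\beta|^2\leqslant C/P,\qquad\int|S\beta|^3\leqslant C\gamma^{1/2}/P.$$
Next, $\mathcal D\leqslant s^2\tilde x^\top GQ_aG\tilde x+C/S$, with $Q_a=\E_\xi[(a^\top\xi)^2\xi\xi^\top]$. By Eqs.~(\ref{eq:m1}) and (\ref{eq:m3}), both $\tr Q_a$ and $\|Q_a\|_F^2$ are at most $CP/S$. The quadratic form thus has mean at most $C/S$ and, by \eq{m2}, variance at most $C/S^2$. So $\int\mathcal D^2\leqslant C/S^2=C\gamma/P$. Altogether, $\int|\mathcal K|\leqslant C\gamma^{1/2}/P$ for every $x\in\good$, and Schur's test gives $\|1_\good\rho\|_\op^2\leqslant C\gamma^{1/2}/P$.

\emph{Conclusion.} We have
$$\sin(st)-se^{-s^2/2}t=\rho+\varphi(a)^{S-1}S^{-1/2}\sum_lq(x,\xi'_l)+\big(\varphi(a)^{S-1}-e^{-s^2/2}\big)st.$$
Since $q$ is centered in its second argument, the kernel $S^{-1/2}\sum_lq(x,\xi'_l)$ has the same operator norm as $q$. Finally, $\|t\|_\op=\|G\|\leqslant C/\sqrt P$.
\end{proof}

This gives the primal and dual estimates that we need, with the same constant $\mu$ in both.

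\begin{proposition}
\label{prop:twosided}
Let $G$ be flat and let $\delta>0$ be fixed. With high probability:

(a) $\|\Phi G\Phi^\top\|_1=(\mu+o(1))N^2$.

(b) There is a matrix $\Phi_1$, obtained by setting some rows of $\Phi$ to zero, such that $\|\Phi-\Phi_1\|_F^2=o(NP)$ and $\mu\,\Phi_1G\Phi_1^\top\preccurlyeq H+o(k_0)I$, where $\|H\|_\infty\leqslant1+\delta$.
\end{proposition}

\begin{proof}
(a) Since $\E t^2=1$, the convergence in law gives $\E|t|\to\mu$. The sum of the absolute off-diagonal entries has variance $O(N^3)$, and the trace is $O(N\sqrt P)$.

(b) Let $g$ be standard normal. The Fej\'er means of an odd square wave of large period are sine polynomials $h$, bounded by one, with $\E[g\,h(g)]$ arbitrarily close to $\E|g|=\mu$. After rescaling, we obtain a finite sum $h(t)=\sum_jc_j\sin(s_jt)$ with
$$|h|\leqslant1+\delta,\qquad\sum_jc_js_je^{-s_j^2/2}=\E[g\,h(g)]=\mu.$$
By Proposition~\ref{prop:sine}, the kernel $r=1_\good(x)1_\good(x')(\mu t-h(t))$ has operator norm at most $C\gamma^{1/4}/\sqrt P$. Also $|r|\leqslant C(1+|x'|)$, and $x'$ is Gaussian given its indices, so $\|r\|_{L^p}\leqslant C\sqrt{PL}$. By Proposition~\ref{prop:sample}, the associated matrix has norm at most $C(\gamma^{1/4}N/\sqrt P+L\sqrt{NP})=o(k_0)$.

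Let $\Phi_1$ keep the rows that lie in $\good$. Let $H$ have entries $h(x_i^\top Gx_j)$ on distinct pairs of such rows, and zero elsewhere. The diagonal entries of $\Phi_1G\Phi_1^\top$ are at most $2\max_n|x_n|\leqslant C\sqrt{PL}=o(k_0)$ w.h.p. Finally, $\E[1_{x\notin\good}|x|^2]=o(P)$, because $\E|x|^4\leqslant CP^2$.
\end{proof}

\subsection{Equivalence of the two estimators}

\begin{proposition}[Spectral limit]
\label{prop:spectral}
If $S/\sqrt P\to\infty$, then in probability
$$\sup_{\lambda>0,\ k\geqslant k_0}\ \frac{\|\hat X_{\lambda,k}-\tilde X_{\lambda,k}\|_F^2}{NS}\ \longrightarrow\ 0.$$
\end{proposition}

\begin{proof}
Let $J$ and $J_0$ be the optimal values of \eq{prob} for $F$ and $F_0$. We first take deterministic sequences $\lambda>0$ and $k\geqslant k_0$, and show that $|J-J_0|$ and $\|\hat X-\tilde X\|_F^2$ are $o(NS)$ in probability.

Let $\Psi=\sqrt N\,\Phi(\Phi^\top\Phi)^{-1/2}$. Then $\Psi^\top\Psi=NI$ and $\|\Psi-\Phi\|=o(\sqrt N)$, so $Y'=\Psi\Sigma^{1/2}$ satisfies $\|Y-Y'\|_F^2=o(NS)$. By unitary invariance, the spectral estimator applied to $Y'$ is $\Psi B$, with residual $\Psi D$, where $B,D\succcurlyeq0$ are deterministic and $B+D=\Sigma^{1/2}$. They satisfy
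$$\Omega_0^*(\Psi D)\leqslant\lambda,\qquad\lambda\Omega_0(\Psi B)=N\langle B,D\rangle.$$
Proximal operators are nonexpansive, and the gradient of the optimal value with respect to $Y$ is the residual. Hence
$$\|\tilde X-\Psi B\|_F^2=o(NS),\qquad J_0=\tfrac N2\|D\|_F^2+N\langle B,D\rangle+o(NS).$$
Fix $\delta\in(0,1)$. Constants $C$ below do not depend on $\delta$. Since $\|B\|,\|D\|\leqslant C\sqrt{S/P}$, projecting out $\lfloor\delta^2P\rfloor$ directions changes $\Psi B$ or $\Psi D$ by at most $C\delta\sqrt{NS}$ in Frobenius norm.

\emph{A primal point.} If $O=\Psi/\sqrt N$ and $A\succ0$, then $O^\top A^{-1}O\succcurlyeq(O^\top AO)^{-1}$, and compressing $A$ to the range of $O$ does not increase $F_0$. So there is a deterministic $G\succ0$ with $\|G\|_F=1$ and
$$(\mu N^2+kN\tr G)\,\tr BG^{-1}B\leqslant(1+\delta)\,\Omega_0(\Psi B)^2.$$
Let $\Pi$ project out the $\lfloor\delta^2P\rfloor$ leading eigenvectors of $G$, and let $G_1=\Pi G$. Then $\|G_1\|\leqslant1/(\delta\sqrt P)$. We have $\|\Phi G_1\Phi^\top\|_1\leqslant(\mu+o(1))N^2$ w.h.p. If $\|G_1\|_F\geqslant1/2$, this is Proposition~\ref{prop:twosided}(a) for $G_1/\|G_1\|_F$. Otherwise it follows from $\|\cdot\|_1\leqslant N\|\cdot\|_F$. By Proposition~\ref{prop:basic}(a), the matrix $X_1=\Phi\Pi B=(\Phi G_1^{1/2})(G^{-1/2}B)$ satisfies
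$$\lambda\Omega(X_1)\leqslant(1+\delta)N\langle B,D\rangle,\qquad\|X_1-\Psi B\|_F\leqslant C\delta\sqrt{NS}.$$

\emph{A dual point.} Let $G_2$ be the positive part of $D^2/\lambda^2-(k/N)I$. Testing $\Omega_0^*(\Psi D)\leqslant\lambda$ with $A=\Psi G_2\Psi^\top$ gives $\|G_2\|_F\leqslant\mu$. Let $\Pi'$ project out the $\lfloor\delta^2P\rfloor$ leading eigenvectors of $D$. Add to $\Pi'G_2$ the nonnegative multiple of $I$ that brings its Frobenius norm to $\mu$, and call the result $\mu G_3$. Then $G_3$ is flat, and $\Pi'D^2/\lambda^2\preccurlyeq(k/N)I+\mu G_3$. With $\Phi_1$ and $H$ given by Proposition~\ref{prop:twosided}(b) for $G_3$, we get
$$\Phi_1\Pi'D^2\Phi_1^\top/\lambda^2\preccurlyeq H+(1+o(1))kI.$$
This is where $k\geqslant k_0$ is used. By Proposition~\ref{prop:basic}(b), the matrix $R_1=\Phi_1\Pi'D/(1+\delta)$ satisfies
$$\Omega^*(R_1)\leqslant\lambda,\qquad\|R_1-\Psi D\|_F\leqslant C\delta\sqrt{NS}.$$

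Weak duality now gives, w.h.p.,
$$J_0-C\delta NS\leqslant\langle Y,R_1\rangle-\tfrac12\|R_1\|_F^2\leqslant J\leqslant\tfrac12\|Y-X_1\|_F^2+\lambda\Omega(X_1)\leqslant J_0+C\delta NS.$$
By strong convexity, $\|\hat X-X_1\|_F^2\leqslant C\delta NS$. As $\delta$ is arbitrary, the claim for fixed sequences follows.

\emph{Uniformity.} Parametrize the penalties by $b\in[0,\infty)^2$, through
$$\lambda^2F(A)=\frac{NS}P\Big[b_1\frac{\sqrt P}N\big(\|A\|_1+k_0\tr A\big)+b_2\tr A\Big],$$
and likewise for $F_0$. The two problems coincide when $b_1=0$, so the claim holds for each fixed $b$. If $b^-\leqslant b$ coordinatewise, strong convexity and the monotonicity of the penalty give
\begin{equation}
\label{eq:mono}
\tfrac12\|\hat X_b-\hat X_{b^-}\|_F^2\leqslant J(b)-J(b^-),
\end{equation}
and the same holds for $\tilde X$ and $J_0$.

Let $h\in(0,1)$. On the right-hand side of \eq{prob} for $F_0$, we may compress $A$ to the range of $Y$, so that its rank is at most $P$. Capping its eigenvalues at $h^{-1/2}$ costs at most $\sqrt h\|Y\|_F^2$, and then $\sqrt P\|A\|_F$ and $\tr A$ are at most $Ph^{-1/2}$. Therefore $J_0(b+(h,h))-J_0(b)\leqslant C\sqrt h\,NS$.

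Next, $\langle A,YY^\top\rangle\leqslant\|Y\|^2\min\{\tr A,\sqrt P\|A\|_F\}$. Once $\max\{b_1,b_2\}$ exceeds a constant $C_0$, we thus have $\Omega_0^*(Y)\leqslant\lambda$ and $J_0(b)=\frac12\|Y\|_F^2$, which is the largest possible value of $J$ and $J_0$. Apply the claim on the finite grid $(h\mathbb Z\cap[0,C_0+2])^2$, and let $b^-$ be the largest grid point below $b$. Either $b\leqslant b^-+(h,h)$ and the latter point is in the grid, or $J_0(b^-)$ is maximal. In both cases, $J(b)-J(b^-)$ and $J_0(b)-J_0(b^-)$ are at most $(C\sqrt h+o(1))NS$, uniformly in $b$. We conclude with \eq{mono}, letting $h\to0$.
\end{proof}

\paragraph{The Schatten $4/3$-norm} Since $k_0=o(N/\sqrt P)$, the proposition covers a range of parameters $k=o(N/\sqrt P)$. In this range, the trace term of $F_0$ is negligible on matrices of rank at most $P$, and so $\Omega_0^*(Z)^2=(1+o(1))\|ZZ^\top\|_F/(\mu N)$. By duality,
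$$\Omega_0(X)=(1+o(1))\sqrt{\mu N}\,\Big(\sum_is_i(X)^{4/3}\Big)^{3/4},$$
where the $s_i(X)$ are the singular values of $X$. Thus $\hat X$ is asymptotically the image of $Y$ under the proximal operator of a multiple of the Schatten $4/3$-norm.

\paragraph{No gain over linear filtering} The estimate $\tilde X$ has the form $YB$ with $B\in\rb^{P\times P}$. By \eq{gram}, the minimum of $\|YB-Y_0\|_F^2$ over $B$ is $N\tr(\Sigma_0-\Sigma_0\Sigma^{-1}\Sigma_0)+o(NS)$. Hence, w.h.p.,
$$\inf_{\lambda>0,\ k\geqslant k_0}\err(\hat X_{\lambda,k})\geqslant\frac{\sigma^2}P\tr\Sigma_0\Sigma^{-1}-o(1).$$
This is the error of the Wiener filter, which is bounded away from zero. For a tight frame it equals $\sigma^2/(1+\sigma^2)$, and the trace norm already attains it. The gain from the sparsity term is then asymptotically zero.

\subsection{Links with sparse PCA and with the earlier simulations}

The function $F$ is a penalized form of the constraints in the sparse PCA relaxation of \cite{dspca}. For a single sparse component, the behavior of that relaxation is studied in \cite{amini,knv}. We borrow two ideas from this literature. The noise Gram matrix is used as a primal point in \cite{knv}. Certificates that split a Gram matrix into a bounded part and a part of small operator norm appear in \cite{dorsi}. Here there are of order $P$ overlapping components, and we describe the error of the whole reconstructed matrix. Separating the linear part of an inner-product kernel is also classical \cite{cheng,fan}. Those works treat vectors with independent coordinates and proportional dimensions, whereas Proposition~\ref{prop:sine} treats sparse combinations of dictionary elements, down to $S\gg\sqrt P$.

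Sparsity of order $\sqrt P$ is a known limit for several dictionary learning algorithms \cite{spielman,arora}, and higher-order relaxations can exceed it \cite{barak}. Our lower bounds concern one estimator and make no claim of computational hardness.

The simulations of \cite{bmp} have $P\leqslant20$ and $N\leqslant200$, outside our assumptions, so a comparison can only be qualitative. They show both regimes. For $S=2$, \textsc{Conv} improves on spectral denoising by $5$ to $16$ percent, while the non-convex method gains up to $45.5$ percent. For $S=8$, the gain of \textsc{Conv} is at most $0.7$ percent in all twelve settings.

\section{Conclusion}

We have determined the denoising rate of the semidefinite relaxation of convex sparse matrix factorization. Below $S\approx\sqrt P$, it exploits sparsity, but with the error one would expect from $S\sqrt P$ coefficients per signal. Above that level, it reduces to spectral shrinkage for all $k\geqslant k_0$. The decomposition norm that it relaxes remains consistent up to nearly linear sparsity, so tighter tractable bounds on this norm could bring a polynomial gain.

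Several points remain open. For $S=P^{1/2+o(1)}$, and for larger $S$ when $k<k_0$ is allowed, our bounds on the best error match only up to logarithms. We have not optimized the condition $N\geqslant P^3$. We have also not analyzed the non-convex rounding step of \cite{bmp}, which may recover part of the loss.

\end{document}
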